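# A One-Estimate Proof of the Recovery Guarantee for Adaptive Hierarchical Sensing, in Its Sharp Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm $K$-AHS of Schütze, Barth and Martinetz locates large signal coefficients by measuring sums over blocks and bisecting the $K$ blocks with the largest sums. Its main guarantee says that the $k\le K$ largest coefficients are collected if their smallest absolute subset sum $u$ exceeds a sum $r$ of smaller magnitudes. We give a direct proof that consists of one estimate and one count. The statement first needs a correction: $r$ must have $2\Pi-1$ terms, where $\Pi$ is the initial block size, whereas the printed sum stops at rank $2\Pi-1$. We show that the printed version fails for every admissible choice of parameters and that the corrected threshold cannot be lowered. We also shorten the proof of the sampling complexity.

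**Index Terms:** Adaptive sensing, compressed sensing, sparse approximation.

## I. Introduction

A signal with few large coefficients in a known basis can be acquired from far fewer linear measurements than it has dimensions. If measurements may depend on earlier outcomes, bisection is a natural strategy: measure sums over blocks of coefficients, and refine the blocks that look promising. The danger is cancellation, since a block may hold a large coefficient and still have a small sum.

Aldroubi et al. used a Huffman tree of such sums to locate the non-zero entries of a sparse vector [2]. Davenport and Arias-Castro analyzed bisection for a single non-zero entry observed in noise [3].

Malloy and Nowak proposed Compressive Adaptive Sense and Search (CASS), which bisects the $K$ blocks with the largest measurements at each step [4]. When $K$ and the dimension $N$ are powers of two, its default form takes $2K\log_2(N/K)$ measurements. Their guarantees concern exactly sparse signals under Gaussian measurement noise.

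Schütze et al. introduced $K$-AHS, which has the same selection rule, and gave a deterministic recovery condition for signals that need not be exactly sparse [1, Theorem 2]. This is the closest earlier work, and theirs is the only proof of the condition that we know. The quantity $u$ is due to them. So is the idea of comparing a block that holds a large coefficient with one that does not by the triangle inequality. Adaptive hierarchical sensing is also treated in Schütze's dissertation [5], whose analysis we have not checked. Our comments on the printed statement refer to [1] only.

The count that we use is a familiar fact about beam search: $k$ leaves have at most $k$ ancestors on each level. It appears, for example, in Kool et al. [6].

### A. Contribution and Structure of this Article

Section II describes the algorithm and derives its sampling complexity. Section III proves the recovery guarantee and applies it to three signal models. Where [1] argues by contradiction through five displayed inequalities, we bound the gap between two measurements directly. The original proof is already short, and ours streamlines its idea rather than introducing a new method.

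The direct estimate also shows how many terms $r$ must have. We do not prove the statement exactly as printed, because it is false. Section IV gives counterexamples and shows that the corrected statement is sharp. No result of [1] is used in our proofs.

## II. The $K$-AHS Algorithm

### A. Prerequisite

Let $\mathbf a=\mathbf\Psi\mathbf x\in\mathbb R^N$ be the coefficient vector of an unknown signal $\mathbf x$ under a known invertible transform. For an index set $A$, write
$$
y_A=\sum_{i\in A}a_i .
$$
This is a single linear measurement of $\mathbf x$. As in [1], $N$ is a power of two, and other lengths are first padded with zeros. The user parameter is an integer $K$ with $1\le K<N/4$.

### B. Sensing Tree

Level $l$ of the sensing tree divides $\{1,\dots,N\}$ into consecutive *blocks* of length $2^l$. The children of a block are its two halves. The initial level and its block size are
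$$
L=\log_2N-\lfloor\log_2K\rfloor-2,\qquad \Pi=2^L .
$$
Thus $\Pi\ge2$, and the number of blocks on level $L$ satisfies
$$
2K<N/\Pi\le4K. \tag{1}
$$

### C. Sensing Procedure

$K$-AHS first measures every block of level $L$. Then, for $l=L,\dots,1$, it *keeps* the $K$ measured blocks $A$ of level $l$ with the largest $|y_A|$ and measures their children. Ties are broken arbitrarily. A coefficient $a_i$ is *collected* if the leaf $\{i\}$ is measured. The output consists of the collected coefficients, with zeros elsewhere.

### D. Sampling Complexity

**Theorem 1** ([1, Theorem 1]). *The number $M$ of measurements satisfies $M\le2K\log_2(N/K)$.*

*Proof.* By (1), level $L$ has $2Kt$ blocks with $1<t\le2$. Each of the $L$ lower levels costs $2K$ measurements. The concave function $1+\log_2t$ equals $t$ at $t=1$ and $t=2$, so it is at least $t$ in between. Hence
$$
M=2K(t+L)\le2K(1+\log_2t+L)=2K\log_2(N/K).\qquad\blacksquare
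$$

## III. Sensing Quality

### A. Signal Models

Sort the indices so that the magnitudes $m_n=|a_{h_n}|$ satisfy $m_1\ge\dots\ge m_N$. The guarantee below holds for arbitrary signals. We will apply it to the three models of [1], in which $R>0$ is a scale factor.

1. *$k$-sparse model:* $m_n=0$ for $n>k$, and the $k$ non-zero coefficients are drawn independently from a continuous distribution.
2. *Exponential model:* $m_n=Rq^{1-n}$ with $q>1$.
3. *Power law model:* $m_n=Rn^{-\alpha}$ with $\alpha>1$.

### B. Sufficient Condition for Collecting the Significant Coefficients

Let $1\le k\le K$, and call the coefficients indexed by $S=\{h_1,\dots,h_k\}$ *significant*. Define
$$
u=\min_{\emptyset\ne T\subseteq S}|y_T|,\qquad r=\sum_{n=k+1}^{k+2\Pi-1}m_n .
$$
Thus $r$ is the sum of the $2\Pi-1$ largest non-significant magnitudes. There are enough of these, since $N>2K\Pi\ge k+2\Pi-1$.

These definitions differ from those printed in [1] in two places. We exclude $T=\emptyset$, as is clearly intended there, since otherwise $u=0$ and the theorem is vacuous. We also use $r$ in place of the printed sum
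$$
r_0=\sum_{n=k+1}^{2\Pi-1}m_n .
$$

**Theorem 2** ([1, Theorem 2], corrected). *If $u>r$, then $K$-AHS collects all $k$ significant coefficients.*

*Proof.* Let $A$ and $B$ be blocks of one level $l\le L$, where $A$ meets $S$ and $B$ does not. They are disjoint and together hold at most $2\Pi-1$ indices outside $S$. By the triangle inequality,
$$
|y_A|-|y_B|\;\ge\;|y_{A\cap S}|-\sum_{i\in(A\cup B)\setminus S}|a_i|\;\ge\;u-r\;>\;0. \tag{2}
$$
So the blocks that meet $S$ outrank all others on their level. There are at most $k\le K$ of them, so each one above the leaves is kept once it is measured. Since all of level $L$ is measured, the algorithm follows every $i\in S$ down to its leaf. $\blacksquare$

#### 1) Application to the $k$-Sparse Model

Here $r=0$. Each of the finitely many sums $y_T$ with $\emptyset\ne T\subseteq S$ is non-zero almost surely. The signal is therefore recovered exactly with probability one.

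#### 2) Application to the Exponential Model

For $q\ge2$ we have $m_n\le m_{n-1}-m_n$, and telescoping gives
$$
\sum_{j<n\le p}m_n\le m_j-m_p\qquad(1\le j\le p\le N).
$$
If the largest coefficient in $T\subseteq S$ has rank $j$, then $|y_T|\ge m_j-(m_j-m_k)=m_k$. The same bound gives $r\le m_k-m_{k+2\Pi-1}<m_k$. Hence $u>r$ for every $k\le K$.

#### 3) Application to the Power Law Model

For $k=1$ we have $u=R$, so the largest coefficient is collected if
$$
\sum_{n=2}^{2\Pi}n^{-\alpha}<1. \tag{3}
$$
This holds for every $\Pi$ when $\alpha\ge\alpha^*\approx1.73$, where $\zeta(\alpha^*)=2$ and $\zeta$ is the Riemann zeta function.

## IV. Sharpness Results

This section justifies the correction. It is not needed for the proof of Theorem 2.

### A. A Small Counterexample

Take $N=8$ and $K=k=1$, so that $\Pi=2$, and let
$$
\mathbf a=(5,-2,\;2,2,\;0,0,\;0,0).
$$
Then $u=5>4=r_0$. The initial measurements are $3,4,0,0$, so only the second block is kept and the coefficient $5$ is lost. The corrected threshold is $r=6$.

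The step that fails in [1] is the last inequality of the proof. It bounds a sum of up to $2\Pi-1$ non-significant magnitudes by $r_0$, which has fewer terms.

### B. Optimality of the Threshold

**Theorem 3.** *Let $N$ be a power of two and $1\le k\le K<N/4$.*

*(a) For every $c$ with $1<c<2\Pi-1$, there is a signal with $u=c$ and all non-significant magnitudes equal to $1$ on which $K$-AHS misses a significant coefficient.*

*(b) Let $k=K$, and prescribe any magnitudes $m_1\ge\dots\ge m_N\ge0$ with $m_{k+1}<m_k<r$. There is a signal with these magnitudes and $u=m_k$ on which $K$-AHS misses a significant coefficient.*

*Proof.* (a) Let the first block $A$ of level $L$ hold $(c,-1,\dots,-1)$. Outside $A$, set $k-1$ entries to $c$ and the rest to $1$. Then $u=c$ and $|y_A|=|c-\Pi+1|<\Pi$. Every other block of level $L$ has sum at least $\Pi$, and by (1) there are at least $2K$ of them. So $A$ is not kept.

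(b) Put $+m_1,\dots,+m_k$ into $k$ different blocks of level $L$, so that $u=m_k$. Fill a further block $B$ with $+m_{k+1},\dots,+m_{k+\Pi}$. Complete the block $A$ that holds $m_k$ with $-m_{k+\Pi+1},\dots,-m_{k+2\Pi-1}$, and place the remaining entries arbitrarily. Then $y_A=u-r+y_B$. Since $0<u<r\le2y_B$, we get $|y_A|<y_B$. Keeping all $K$ blocks that meet $S$ would therefore force $B$ to be kept as well, which is impossible. $\blacksquare$

In part (a) we have $r=2\Pi-1$ and $r_0\le2\Pi-2$. The choice $c=2\Pi-\tfrac32$ thus refutes the printed statement for every admissible $N$, $K$ and $k$. Letting $c$ approach $2\Pi-1$ shows that Theorem 2 becomes false if any one term is removed from $r$, or if $r$ is multiplied by any constant less than $1$.

Part (b) shows that for $k=K$ the obstruction is not special to constant magnitudes. For example, take the power law model with $N=8$ and $K=k=1$. Since $\tfrac12+\tfrac13+\tfrac14>1$, the largest coefficient can be missed when $\alpha$ is slightly above $1$. The $\Pi$-dependent criterion in [1, Eq. (25)] is derived from $r_0$ and accepts every $\alpha>1$ in this case. Condition (3) is a valid replacement.

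## V. Conclusion and Discussion

The recovery guarantee for $K$-AHS follows from estimate (2) and the fact that at most $k$ blocks per level meet $S$. Two blocks can hold $2\Pi-1$ non-significant coefficients beside a significant one, and this number determines the sharp threshold. The conclusions of [1] for sparse signals, for exponential decay with $q\ge2$, and for power laws with $\alpha>\alpha^*$ all survive the correction.

The proof uses neither the binary branching nor the particular value of $L$. It applies to any sequence of nested partitions that starts with blocks of size at most $\Pi$ and ends with singletons. Moreover, (2) gives an explicit margin: the significant leaves are still reached if every measurement carries an error of magnitude less than $(u-r)/2$.
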